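# Optimal penalization rates for McKean–Vlasov generalized multivalued BSDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Chen showed that the Yosida approximation of a McKean–Vlasov backward stochastic variational inequality (BSVI) with an increasing process $A$ converges at order $1/2$. We determine how far this order can be improved for Markovian Lipschitz data with bounded generators, bounded $A_T$ and bounded subgradients at the terminal value. For scalar equations, the optimal order is $2/3$ when $A$ is deterministic and $1/2$ when $A$ may be random. In both cases, dependence on the joint law can make $Y_0$ converge as slowly as $Z$. For equations reflected in a planar convex set, no order above $1/2$ holds for $Z$ in general, even when $A=0$.

## 1. Introduction

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng [12]. Pardoux and Răşcanu [14] added a subdifferential term and solved the resulting BSVI by Yosida approximation, with an error of order $\varepsilon^{1/2}$ in $(Y,Z)$. Maticiuc and Răşcanu [11] obtained the same order when a second generator and a second subdifferential are integrated against an increasing process $A$. We call $A$ the *clock*.

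Mean-field BSDEs were introduced by Buckdahn, Djehiche, Li and Peng [2]. Liu and Chen [10] let the generator of the equation in [11] depend on the joint law of $(Y,Z)$. Their Proposition 7 again gives order $1/2$, as does Qian's estimate [15] for multidimensional reflected McKean–Vlasov equations.

More is known for scalar reflected BSDEs with no clock and no law dependence. Gobet and Wang [5] proved that $Y$ converges at order $1$; see [7] for quadratic generators. For two barriers, Lee and Park [9, Theorem 3.6] obtain order $1$ for $Y$ and order $1/2$ for $Z$. For American options, Howison, Reisinger and Witte [6] prove order $1/2$ in $H^1$, while their formal expansions and computations give $3/4$. These results suggest that the estimate of [10] might improve to order $1$ for $Y$ and $3/4$ for $Z$.

This paper shows that neither improvement holds, and finds the correct orders. We consider Lipschitz Markovian data with bounded generators and a bounded clock (Assumptions I–V below). As in [10], the convex functions are fixed, so the state-dependent barriers of [5, 6, 9] are not treated.

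| Dimension of $Y$ | Clock | Optimal order | Lower bound holds for |
|---|---|---|---|
| $1$ | deterministic | $2/3$ (Theorems 3 and 4) | $Z$ and $Y_0$ |
| $1$ | random | $1/2$ (Theorem 10) | $Z$ and $Y_0$ |
| $2$ | none | $1/2$ (Theorem 11) | $Z$ |

The first line is the main result. Its upper bound allows singular clocks, generators that are only measurable in time, and degenerate forward diffusions. Its lower bound already holds for Lipschitz clocks. In the scalar examples, the clock slows the convergence of $Z$, and the joint law passes this error on to $Y$.

Section 2 treats deterministic clocks. The upper bound interpolates between a uniform estimate for $Y$, in the spirit of [5], and an $L^1$ estimate of Brezis–Strauss type [1] for the penalty terms. The lower bound uses a clock that repeatedly flattens the exact solution against the constraint, too briefly for the penalized solution to follow. Section 3 treats random clocks and two-dimensional equations.

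## 2. BSVIs with a deterministic clock

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration $(\mathcal F_t)$. Let $A$ be continuous, adapted and nondecreasing with $A_0=0$, and put $Q_t=t+A_t$. The clock is assumed deterministic only where we say so. For $x\in\mathbb R^n$, let
$$dX^x_t=b(X^x_t)\,dt+\sigma(X^x_t)\,dW_t,\qquad X^x_0=x,$$
and write $X=X^0$. We study the following equation in $\mathbb R^k$:
$$
\begin{cases}
dY_t+F(t,X_t,Y_t,Z_t,\mathcal L(Y_t,Z_t))\,dt+G(t,X_t,Y_t)\,dA_t\in\partial\varphi(Y_t)\,dt+\partial\psi(Y_t)\,dA_t+Z_t\,dW_t,\\
Y_T=g(X_T).
\end{cases}\tag{1}
$$

### 2.1. Assumptions and results

Let $\mathcal S$ and $\mathcal H$ be the spaces of continuous adapted processes and of progressive processes with finite norms
$$\|Y\|_{\mathcal S}^2=\mathbb E\sup_{t\le T}|Y_t|^2,\qquad \|Z\|_{\mathcal H}^2=\mathbb E\int_0^T|Z_t|^2dt .$$
Put $\|(Y,Z)\|=\|Y\|_{\mathcal S}+\|Z\|_{\mathcal H}$. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$ and $|K|_T$ for the total variation of a process $K$.

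The Yosida approximation $\nabla\varphi_\varepsilon$ of $\partial\varphi$ is characterized by
$$v=\nabla\varphi_\varepsilon(y)\iff v\in\partial\varphi(y-\varepsilon v).\tag{2}$$
It follows that
$$\langle\nabla\varphi_\varepsilon(y)-\nabla\varphi_\varepsilon(y'),y-y'\rangle\ge\varepsilon|\nabla\varphi_\varepsilon(y)-\nabla\varphi_\varepsilon(y')|^2.\tag{3}$$
In particular, $\nabla\varphi_\varepsilon$ is monotone and $1/\varepsilon$-Lipschitz.

Fix $L\ge1$.

- **Assumption I.** $F$ and $G$ are Borel, bounded by $L$, and $L$-Lipschitz in each variable other than $t$. Laws carry the $2$-Wasserstein distance.
- **Assumption II.** $A_T\le L$. The functions $b,\sigma$ are smooth, with bounded derivatives of every order $\ge1$.
- **Assumption III.** $\varphi,\psi:\mathbb R^k\to[0,\infty]$ are convex, lower semicontinuous and vanish at $0$.
- **Assumption IV.** $g$ is $L$-Lipschitz, and $|\nabla\varphi_\varepsilon(g(x))|\le L$ and $|\nabla\psi_\varepsilon(g(x))|\le L$ for all $x,\varepsilon$.
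- **Assumption V.** The compatibility conditions of [10, 11] hold for all $\varepsilon$ and all arguments:
$$\langle\nabla\varphi_\varepsilon,\nabla\psi_\varepsilon\rangle\ge0,\qquad\langle\nabla\varphi_\varepsilon,G\rangle\le\langle\nabla\psi_\varepsilon,G\rangle^+,\qquad\langle\nabla\psi_\varepsilon,F\rangle\le\langle\nabla\varphi_\varepsilon,F\rangle^+ .$$

Assumptions III–V hold whenever $g$ is $L$-Lipschitz and $\varphi=\psi$ is the convex indicator of a closed convex set containing $0$ and the range of $g$. All our examples are of this kind.

**Definition 1.** A solution of (1) is a progressive quadruple $(Y,Z,U,V)$ such that:

(a) $Y\in\mathcal S$, $Z,U\in\mathcal H$ and $\mathbb E\int_0^T|V_t|^2dA_t<\infty$;

(b) $U\in\partial\varphi(Y)$ holds $dt\otimes d\mathbb P$-a.e., and $V\in\partial\psi(Y)$ holds $dA\otimes d\mathbb P$-a.e.;

(c) $Y_T=g(X_T)$ and
$$dY_t=\big(U_t-F(t,X_t,Y_t,Z_t,\mathcal L(Y_t,Z_t))\big)dt+\big(V_t-G(t,X_t,Y_t)\big)dA_t+Z_t\,dW_t .$$

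The *$\varepsilon$-penalized equation* is obtained by replacing (b) with $U=\nabla\varphi_\varepsilon(Y)$ and $V=\nabla\psi_\varepsilon(Y)$. Its solution is denoted by $(Y^\varepsilon,Z^\varepsilon,U^\varepsilon,V^\varepsilon)$.

By [10, Theorem 3 and Propositions 4 and 7], under Assumptions I–V both equations have solutions, their components $(Y,Z)$ are unique, and
$$\|(Y^\varepsilon-Y,Z^\varepsilon-Z)\|\le C\varepsilon^{1/2}.\tag{4}$$
The exponential weights of [10] give equivalent norms here because $A_T$ is bounded. The terminal integrability required there holds because Assumption IV gives $\varphi(g)+\psi(g)\le2L|g|$.

We also use two standard facts.

*Maximum principle.* Let $y\in\mathcal S$ be a scalar semimartingale with square integrable martingale part. Suppose that $y_T\le0$ and that its finite variation part is nondecreasing on $\{y>0\}$. Then $y^+$ is a submartingale by Tanaka's formula, so $y\le0$.

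*Markov representation.* A Lipschitz Markovian system with a deterministic clock and no law dependence has solution $u(t,X^x_t)$, with $u$ continuous and independent of the starting point $x$. This follows from uniqueness and the flow property, as in [4, Section 4]. If $X=W$ and the drift has a bounded density with respect to $dt$, Duhamel's formula shows that $u(t,\cdot)$ is $C^1$ for $t<T$ and that $Z_t=\nabla u(t,W_t)$.

The following stability estimate holds on any time interval and in any filtration.

**Proposition 2.** Suppose $A_T\le L$. Let $(y,z)\in\mathcal S\times\mathcal H$ satisfy
$$dy_t=dK_t-\alpha_t\,dt-\beta_t\,dA_t-dR_t+z_t\,dW_t,$$
where $K,R$ are continuous adapted processes of finite variation, $\langle y_t,dK_t\rangle\ge0$, and
$$|\alpha_t|\le L(|y_t|+|z_t|+\|y_t\|_2+\|z_t\|_2),\qquad|\beta_t|\le L|y_t| .$$
Put $\mathcal M=\big\||y_T|+|R|_T\big\|_2$. Then, with $C$ depending only on $L$ and $T$:

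(a) $\|(y,z)\|\le C\mathcal M$;

(b) if $y$ is scalar and $\operatorname{sgn}(y_t)\,dK_t=d|K|_t$, where $\operatorname{sgn}0=0$, then $\mathbb E|K|_T\le C\mathcal M$.

**Proof.** Apply Itô's formula to $e^{\lambda t+2LA_t}|y_t|^2$. The terms in $dK$ and $dA$ have the favourable sign. Since $1\le e^{2LA_t}\le e^{2L^2}$, for $\lambda$ large we have
$$2\,\mathbb E\big[e^{2LA_t}|y_t||\alpha_t|\big]\le4Le^{2L^2}\|y_t\|_2(\|y_t\|_2+\|z_t\|_2)\le(\lambda-1)\|y_t\|_2^2+\tfrac12\|z_t\|_2^2 .$$
Taking expectations gives $\|y\|_{\mathcal H}^2+\|z\|_{\mathcal H}^2\le C(\mathcal M^2+\mathcal M\|y\|_{\mathcal S})$. The Burkholder–Davis–Gundy inequality gives the same bound for $\|y\|_{\mathcal S}^2$, and (a) follows.

For (b), Tanaka's formula gives
$$\mathbb E|K|_T\le\mathbb E\Big[|y_T|+|R|_T+\int_0^T|\alpha_t|\,dt+\int_0^T|\beta_t|\,dA_t\Big],$$
and we apply (a). ∎

The next two theorems identify the optimal order.

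**Theorem 3.** Let Assumptions I–V hold, with $k=1$ and $A$ deterministic. Then
$$\|(Y^\varepsilon-Y,Z^\varepsilon-Z)\|\le C\varepsilon^{2/3},\qquad0<\varepsilon\le1,$$
where $C$ depends only on $L,T,b,\sigma$.

For the lower bounds, put
$$\mathcal E(\varepsilon)=\min\big\{|Y_0^\varepsilon-Y_0|,\ \|Z^\varepsilon-Z\|_{\mathcal H}\big\}.$$

**Theorem 4.** Let $k=1$, $T=1$, $d=2$, $X=W$, and let $\varphi=\psi$ be the convex indicator of $[0,\infty)$. There are constants $L,c,\varepsilon_0>0$ and a family of data satisfying Assumptions I–V with the following properties. Each clock is deterministic and $2$-Lipschitz, $F$ is uniformly $\frac12$-Hölder in $t$, and $G$ does not depend on $t$. Moreover:

(a) for each $\varepsilon\le\varepsilon_0$, some member of the family has $\mathcal E(\varepsilon)\ge c\,\varepsilon^{2/3}$;

(b) one fixed member has $\mathcal E(\varepsilon)\ge c\,\varepsilon^{2/3}|\log\varepsilon|^{-2}$ for all $\varepsilon\le\varepsilon_0$.

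### 2.2. The upper bound

The hypotheses of Theorem 3 are in force throughout this subsection. Fix $0<\delta<\varepsilon\le1$ and put $\Pi_t=\mathcal L(Y^\delta_t,Z^\delta_t)$. For $x\in\mathbb R^n$ we introduce two equations, both with terminal value $g(X^x_T)$.

- $(Y^x,Z^x,U^x,V^x)$ solves the $\delta$-penalized equation with $X^x$ in place of $X$ and with the law argument frozen at $\Pi_t$. For $x=0$ this is $(Y^\delta,Z^\delta,U^\delta,V^\delta)$. Let $F^x_t,G^x_t$ be the values of the generators along this solution.
- $(\bar Y^x,\bar Z^x,\bar U^x,\bar V^x)$ solves the $\varepsilon$-penalized equation whose generators are the given processes $F^x_t,G^x_t$.

The differences $e^x=\bar Y^x-Y^x$ and $\zeta^x=\bar Z^x-Z^x$ satisfy $e^x_T=0$ and
$$de^x_t=dK^x_t+\zeta^x_t\,dW_t,\qquad dK^x_t=(\bar U^x_t-U^x_t)\,dt+(\bar V^x_t-V^x_t)\,dA_t.\tag{5}$$
No constant below depends on $\delta$ or $\varepsilon$.

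#### 2.2.1. A priori estimates

**Proposition 5.** We have $|U^x|,|V^x|\le L$, $\ |e^x|\le L\varepsilon$, and $|\bar U^x-U^x|,|\bar V^x-V^x|\le2L$.

**Proof.** The set $J=\{y:|\varphi_\delta'(y)|\le L,\ |\psi_\delta'(y)|\le L\}$ is a closed interval containing $0$ and the range of $g$. Let $y>\sup J$. Both derivatives are nonnegative at $y$, and one of them exceeds $L$.

Suppose $\varphi_\delta'(y)>L$. Then $\varphi'_\delta(y)\ge F$. If $G\le0$, then $\psi'_\delta(y)\ge G$. If $G>0$, Assumption V gives $\psi_\delta'(y)\ge\varphi_\delta'(y)\ge G$. The case $\psi'_\delta(y)>L$ is symmetric.

Thus both drifts of $Y^x$ are nonnegative above $J$, and the maximum principle gives $Y^x\le\sup J$. In the same way $Y^x\ge\inf J$. This proves the first claim.

By (2),
$$U^x=\varphi_\varepsilon'\big(Y^x+(\varepsilon-\delta)U^x\big),\qquad V^x=\psi_\varepsilon'\big(Y^x+(\varepsilon-\delta)V^x\big).\tag{6}$$
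Hence $dK^x\ge0$ on $\{e^x>L\varepsilon\}$ and $dK^x\le0$ on $\{e^x<-L\varepsilon\}$. The maximum principle gives $|e^x|\le L\varepsilon$. The last claim follows from (6), since $\varphi'_\varepsilon$ and $\psi'_\varepsilon$ are $1/\varepsilon$-Lipschitz. ∎

**Proposition 6.** We have
$$\|(Y^\varepsilon-Y^\delta,Z^\varepsilon-Z^\delta)\|\le C\big(\varepsilon+\|\zeta^0\|_{\mathcal H}\big),\tag{7}$$
$$\|\zeta^x-\zeta^0\|_{\mathcal H}^2\le C\varepsilon|x|.\tag{8}$$

**Proof.** Apply Proposition 2(a) to $Y^\varepsilon-\bar Y^0$, with $K$ the difference of the penalty terms. The remainder $R$ comes from evaluating the generators at $(\bar Y^0,\bar Z^0)$ and its law instead of at $(Y^\delta,Z^\delta)$ and $\Pi$. By Proposition 5, $\mathcal M\le C(\varepsilon+\|\zeta^0\|_{\mathcal H})$. The triangle inequality gives (7).

Next apply Proposition 2 to $Y^x-Y^0$, with $\mathcal M\le C\|X^x-X^0\|_{\mathcal S}\le C|x|$. Part (b) applies because $\varphi'_\delta$ and $\psi'_\delta$ are nondecreasing functions. We obtain
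$$\|(Y^x-Y^0,Z^x-Z^0)\|+\mathbb E\int_0^T\big(|U^x-U^0|\,dt+|V^x-V^0|\,dA\big)\le C|x| .$$
In particular, $\int_0^T(|F^x-F^0|\,dt+|G^x-G^0|\,dA)$ has $L^2$ norm at most $C|x|$. Proposition 2(b), applied to $\bar Y^x-\bar Y^0$, therefore gives the same estimate for $\bar U^x-\bar U^0$ and $\bar V^x-\bar V^0$.

Consequently $\mathbb E|K^x-K^0|_T\le C|x|$. By (5) and Itô's formula,
$$\|\zeta^x-\zeta^0\|_{\mathcal H}^2\le2\,\mathbb E\int_0^T|e^x-e^0|\,d|K^x-K^0|\le4L\varepsilon\,\mathbb E|K^x-K^0|_T,$$
which proves (8). ∎

Put $\Gamma_t(x)=(\nabla_xX^x_t)^{-1}\sigma(X^x_t)$. Under Assumption II, $x\mapsto X^x_t$ is a smooth diffeomorphism. The flow, its derivatives and its inverse Jacobian have moments of all orders, locally uniformly in $(t,x)$; see [8, Chapter 4]. Hence $\Gamma_t(x)$ and $\nabla\Gamma_t(x)$ are bounded in $L^2(\Omega)$ for $t\le T$ and $|x|\le1$.

The next lemma is a weak form of the representation of $Z$ in [13].

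**Lemma 7.** For $\theta\in C_c^\infty(\mathbb R^n)$, with the divergence taken column by column,
$$\int\zeta^x_t\,\theta(x)\,dx=-\int e^x_t\,\operatorname{div}(\theta\Gamma_t)(x)\,dx,\qquad dt\otimes d\mathbb P\text{-a.e.}\tag{9}$$

**Proof.** Since $A$ and $\Pi$ are deterministic, the pair $(Y^x,\bar Y^x)$ solves a Lipschitz Markovian system. By the Markov representation and Proposition 5, $dK^x_s=w(s,X^x_s)\,dQ_s$ for a bounded Borel function $w$ that does not depend on the starting point.

Let $(P_t)$ be the semigroup of $X$. Fix $s$ and a bounded Borel function $h$. For $t\le s$, consider the martingale $M^x_t=P_{s-t}h(X^x_t)$, and let $z^x$ be its integrand. If $h\in C_b^\infty$, then
$$z^x_t=\nabla P_{s-t}h(X^x_t)\,\sigma(X^x_t)=(\nabla_xM^x_t)\,\Gamma_t(x).$$
Integration by parts in $x$ gives (9) with $(M,z)$ in place of $(e,\zeta)$.

Both sides of this identity are linear in $h$. They also converge in $L^1(dt\otimes d\mathbb P)$ when $h$ converges boundedly and pointwise. For the left side this follows from Itô's isometry, and for the right side from dominated convergence. By the monotone class theorem, the identity holds for every bounded Borel $h$.

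Take $h=w(s,\cdot)$ and denote the resulting pair by $(M^{x,s},z^{x,s})$. By (5) and the stochastic Fubini theorem,
$$e^x_t=-\int_t^TM^{x,s}_t\,dQ_s,\qquad\zeta^x_t=-\int_t^Tz^{x,s}_t\,dQ_s .$$
Integrating the identity in $s$ proves (9). ∎

#### 2.2.2. Proof of Theorem 3

For $0<\ell\le1$, let $\theta$ be a smooth probability density supported in $\{|x|\le\ell\}$ with $\int|\nabla\theta|\le C/\ell$. Lemma 7 and the bound $|e^x|\le L\varepsilon$ give $\|\int\zeta^x\theta(x)\,dx\|_{\mathcal H}\le C\varepsilon/\ell$. Together with (8), this yields
$$\|\zeta^0\|_{\mathcal H}\le\int\|\zeta^0-\zeta^x\|_{\mathcal H}\,\theta(x)\,dx+\frac{C\varepsilon}{\ell}\le C\Big(\sqrt{\varepsilon\ell}+\frac\varepsilon\ell\Big).$$
Choose $\ell=\varepsilon^{1/3}$ and insert the result in (7). Letting $\delta\to0$ and using (4) completes the proof. ∎

#### 2.2.3. Comparison with the equation without a clock

The data of Theorem 4 satisfy every hypothesis of the next proposition except $A=0$. The clock is therefore responsible for their slower rate.

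**Proposition 8.** In Theorem 3, suppose also that $A=0$, that $X=W$, and that $F$ is uniformly $\frac12$-Hölder in $t$. Then $\|(Y^\varepsilon-Y,Z^\varepsilon-Z)\|\le C\varepsilon^{3/4}$.

**Proof.** We may assume $\varepsilon<T$. Write $Y^\delta_t=u(t,W_t)$, and extend $U^\delta$ by $0$ to negative times. Let $0<h\le\varepsilon$ and $B_t=W_{t+h}-W_h$.

On $[0,T-h]$, the processes $Y^\delta_{t+h}$ and $u(t,B_t)$ solve $\delta$-penalized equations driven by $B$. Their generators are $F(t+h,W_h+B_t,\cdot)$ and $F(t,B_t,\cdot)$. Their terminal values differ by at most $L|W_h|+C\sqrt h$, because $g$ is Lipschitz and the drift is bounded. Proposition 2(b) gives
$$\mathbb E\int_0^{T-h}\big|\varphi_\delta'(u(t+h,W_{t+h}))-\varphi_\delta'(u(t,B_t))\big|\,dt\le C\sqrt h .$$
For each $t$, the pair $(B_t,W_{t+h})$ has the same law as $(W_t,W_{t+h})$. Hence $\mathbb E\int_0^T|U^\delta_t-U^\delta_{t-h}|\,dt\le C\sqrt h$.

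Put $w=\bar U^0-U^\delta$ and $S_t=\varepsilon^{-1}\int_{t-\varepsilon}^tU^\delta_s\,ds$. Since $S_0=e^0_T=0$, we have $\mathbb E\int_0^TwS\,dt=-\mathbb E\int_0^Te^0\dot S\,dt$. Proposition 5 then gives
$$\Big|\mathbb E\int_0^TwU^\delta dt\Big|\le2L\,\mathbb E\int_0^T|U^\delta-S|\,dt+L\,\mathbb E\int_0^T|U^\delta_t-U^\delta_{t-\varepsilon}|\,dt\le C\sqrt\varepsilon .$$
By (6) and monotonicity, $we^0\ge(\varepsilon-\delta)wU^\delta$. Therefore $\|\zeta^0\|_{\mathcal H}^2\le-2\,\mathbb E\int_0^Twe^0dt\le C\varepsilon^{3/2}$. We conclude by (7), letting $\delta\to0$. ∎

### 2.3. The lower bound

From now on $T=1$. In this subsection $W=(W^1,W^2)$, and $\varphi=\psi$ is the convex indicator of $[0,\infty)$. Thus $\varphi_\varepsilon'(y)=-y^-/\varepsilon$.

#### 2.3.1. Passing the error to $Y$ through the joint law

We start from an auxiliary equation driven by $W^1$ alone. Let $A_t=\int_0^ta_s\,ds$, where $0\le a\le2$ is progressive for the filtration of $W^1$. Let $0\le f(t,x)\le2$ be $1$-Lipschitz in $x$.

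Let $(y,z)$ solve (1) with $X=W^1$, $F=f$, $G=-1$ and $g=0$. Then $y\ge0$ and
$$dy_t=\big(a_t-f(t,W^1_t)\big)dt-dK_t+z_t\,dW^1_t,\qquad y_1=0,\tag{10}$$
where $K$ is nondecreasing and grows only on $\{y=0\}$. The penalized equation is
$$dy^\varepsilon_t=\Big(a_t-f(t,W^1_t)-\frac{1+a_t}{\varepsilon}(y^\varepsilon_t)^-\Big)dt+z^\varepsilon_t\,dW^1_t,\tag{11}$$
with $y_1^\varepsilon=0$. Applying the maximum principle successively to $-\varepsilon-y^\varepsilon$, $\ y^\varepsilon-y$ and $y-y^\varepsilon-\varepsilon$ gives
$$y^\varepsilon\ge-\varepsilon,\qquad y-\varepsilon\le y^\varepsilon\le y.\tag{12}$$

Suppose that $y_t=v(t,W^1_t)$, with $v$ bounded and Lipschitz in $x$. Let $\rho_1,\rho_2:[0,1]\to[0,1]$ be Borel functions such that $|z_t|\le\rho_2(t)$ wherever $\rho_1(t)>0$. Define
$$m(t,\Pi)=\min\Big\{\rho_1(t),\Big(\int|z_1|\,\Pi(dy,dz_1,dz_2)-\rho_2(t)\Big)^+\Big\}.$$

Fix once and for all smooth functions $\chi,\eta:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi\not\equiv0$ and $\eta=1$ on $[-1,1]$. Put $q=\min_{1/2\le t\le1}\mathbb E\chi(W^2_t)>0$. Consider (1) with $X=W$, the same clock, and
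$$
\begin{aligned}
F(t,x,\Pi)&=\chi(x_2)f(t,x_1)-\tfrac12\chi''(x_2)v(t,x_1)-\tfrac12\eta''(x_2)+m(t,\Pi),\\
G(x)&=-\chi(x_2),\qquad g(x)=\eta(x_2).
\end{aligned}\tag{13}
$$
These data satisfy Assumptions I–V.

**Proposition 9.** There are $c,C,\varepsilon_0>0$, depending only on $\chi$, such that the data (13) satisfy
$$\mathcal E(\varepsilon)\ge c\Lambda(\varepsilon)-C\varepsilon\qquad(\varepsilon\le\varepsilon_0),$$
where
$$\Lambda(\varepsilon)=\int_{1/2}^1\min\big\{\rho_1(t),\big(q\,\mathbb E|z^\varepsilon_t|-\rho_2(t)\big)^+\big\}\,dt .$$

**Proof.** We first check that the exact solution is $Y=\chi(W^2)y+\eta(W^2)$. The first component of its integrand is $\chi(W^2)z$, so $m(t,\mathcal L(Y_t,Z_t))=0$. By Itô's formula, $Y$ satisfies the equation with reflection term $\chi(W^2)\,dK$. This measure is carried by $\{Y=0\}$, because $\chi\eta=0$.

Now put $\tilde Y=\chi(W^2)y^\varepsilon+\eta(W^2)$, and let $\tilde Z$ be its integrand. Since $\tilde Y^-=\chi(W^2)(y^\varepsilon)^-$, the process $\tilde Y$ solves the penalized equation with $m$ replaced by
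$$r_t=\tfrac12\chi''(W^2_t)(y_t-y^\varepsilon_t).$$
By (12), $|r_t|\le C\varepsilon$.

Set $m_t=m(t,\mathcal L(Y^\varepsilon_t,Z^\varepsilon_t))\ge0$ and $I=\int_0^1m_t\,dt$. Proposition 2(a) gives $\|Z^\varepsilon-\tilde Z\|_{\mathcal H}\le C(I+\varepsilon)$. The first component of $\tilde Z$ is $\chi(W^2)z^\varepsilon$, and its two factors are independent. Hence
$$\Lambda(\varepsilon)\le\int_0^1m(t,\mathcal L(\tilde Y_t,\tilde Z_t))\,dt\le I+\|Z^\varepsilon-\tilde Z\|_{\mathcal H}\le C(I+\varepsilon).\tag{14}$$
Since $m$ vanishes at the exact law, we also have $\|Z^\varepsilon-Z\|_{\mathcal H}\ge I$.

It remains to bound the error in $Y_0$. Write $\varphi'_\varepsilon(Y^\varepsilon_t)-\varphi'_\varepsilon(\tilde Y_t)=\mu_t(Y^\varepsilon_t-\tilde Y_t)$, where $0\le\mu_t\le1/\varepsilon$ and $\mu_t=0$ when both arguments are nonnegative. Then
$$Y^\varepsilon_t-\tilde Y_t=\mathbb E\Big[\int_t^1e^{-\int_t^s\mu\,dQ}(m_s-r_s)\,ds\ \Big|\ \mathcal F_t\Big]\ge-C\varepsilon .$$
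On the event $\Omega_0=\{\max_{t\le1}|W^2_t|\le1\}$ we have $\tilde Y\equiv1$. For small $\varepsilon$ it follows that $Y^\varepsilon>0$, and so $\mu\equiv0$, on $\Omega_0$. Since $\tilde Y_0=Y_0=1$, the formula at $t=0$ gives
$$Y^\varepsilon_0-Y_0\ge\mathbb P(\Omega_0)\,I-C\varepsilon .$$
Combining both lower bounds with (14) proves the proposition. ∎

If $m$ is deleted from (13), the exact solution is unchanged. The same proof then gives $\|Z^\varepsilon-Z\|_{\mathcal H}\ge\Lambda(\varepsilon)-C\varepsilon$ and $|Y^\varepsilon-Y|\le C\varepsilon$. So the lower bounds for $Z$ below also hold without law dependence, while the slow convergence of $Y$ is caused by the law.

#### 2.3.2. Proof of Theorem 4

Divide $[\frac12,1)$ into consecutive intervals $I_1,I_2,\dots$, where $|I_j|=4^{-i-1}$ for $2^i\le j<2^{i+1}$. For an integer $N\ge6$, put $\ell_j=2^{-j-N}$. Then
$$|I_j|\ge\frac1{4j^2},\qquad\ell_j\le\frac{|I_j|}8 .$$
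The family of examples is indexed by $N$. No constant below depends on $N$ or $j$.

**Step 1) The data.** On $[0,\frac12]$ and at $t=1$, let $f=a=1$ and $\rho_1=\rho_2=0$. On $I_j$, write $\ell=\ell_j$ and set
$$f(t,x)=1+\min\{\ell,\operatorname{dist}(t,\partial I_j)\}\cos(x/\ell).$$
Divide $I_j$ into *cells* of length $\ell^2$. In each cell, let $a=2$ during the first $(\ell^2+\ell^3)/2$ units of time and $a=0$ afterwards.

For $t$ in a cell with right endpoint $t^*$, write $s=t^*-t$ and put
$$\rho_1(t)=\big(\min\{s,\tfrac12\ell^2-s\}\big)^+,\qquad\rho_2(t)=\min\{s,\ell^2-s\}.$$
The functions $f,\rho_1,\rho_2$ are $1$-Lipschitz in each variable. Moreover,
$$\int_t^{t^*}(1-a_r)\,dr=\min\{s,\ \ell^2-\ell^3-s\}.\tag{15}$$

**Step 2) The exact solution is flat at the end of each cell.** By the optimal stopping representation [3, Proposition 2.3], $y_t=v(t,W^1_t)$, where
$$v(t,x)=\sup_\tau\mathbb E\int_t^\tau\big(f(r,x+W^1_r-W^1_t)-a_r\big)\,dr$$
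and $\tau$ ranges over stopping times in $[t,1]$.

On a cell, the integrand is at most $1+\ell-a_r$. The integral of this bound from the left endpoint first decreases, then increases, and equals $0$ at the right endpoint. Hence $v=0$ at every cell endpoint. Likewise $v=0$ on $[0,\frac12]$.

On a cell, $(y,z)$ is therefore the limit of the penalized solutions with terminal value $0$ at $t^*$. By comparison, their value functions are $s$-Lipschitz in $x$ at time $t=t^*-s$. Thus $v(t,\cdot)$ is $s$-Lipschitz and $|z_t|\le s$. In particular, $|z_t|\le\rho_2(t)$ wherever $\rho_1(t)>0$.

We have $0\le v\le2$, and dynamic programming gives $|v(t,x)-\mathbb Ev(t+h,x+W^1_h)|\le2h$. So $v$ is $\frac12$-Hölder in $t$. The data (13) therefore have the regularity stated in the theorem, uniformly in $N$.

**Step 3) The penalized solution keeps oscillating.** Fix $j$, write $\ell=\ell_j$, and let $\varepsilon\ge\ell^3$. Let $(\hat y,\hat z)$ solve (11) on $I_j$ with terminal value $0$ at the right endpoint of $I_j$. At that time $|y^\varepsilon|\le\varepsilon$, by Step 2 and (12). Proposition 2(a) gives
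$$\mathbb E\int_{I_j}|z^\varepsilon_t-\hat z_t|\,dt\le C\varepsilon.\tag{16}$$

Write $\hat y_t=\hat v(t,W^1_t)$ and $\hat z_t=\partial_x\hat v(t,W^1_t)$. By uniqueness, $\hat v(t,\cdot)$ is even and $2\pi\ell$-periodic. As in (12), $\hat v\ge-\varepsilon$. Dropping the penalty between $t$ and $t^*$ and using (15), we obtain
$$\hat v(t,x)\ge-\varepsilon-\ell s+\min\{s,\ \ell^2-\ell^3-s\}.$$
Hence $\hat v(t,\cdot)\ge0$ when $2\varepsilon\le s\le\ell^2-3\varepsilon$. Let $E$ be the set of the remaining times in $I_j$. Its intersection with any interval of length $\ell^2$ has Lebesgue measure at most $5\varepsilon$, and so has $dQ$-measure at most $15\varepsilon$.

Consider $\Delta(t,x)=\hat v(t,x)-\hat v(t,x+\pi\ell)$. It vanishes at $x=\pm\pi\ell/2$ and at the right endpoint of $I_j$. Linearizing the penalty as in Proposition 9, we see that $\Delta$ solves a linear equation with discount $\mu\,dQ$, where $0\le\mu\le\varepsilon^{-1}\mathbf 1_E$. Its source is
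$$f(t,x)-f(t,x+\pi\ell)=2\min\{\ell,\operatorname{dist}(t,\partial I_j)\}\cos(x/\ell),$$
which is nonnegative for $|x|\le\pi\ell/2$.

Let $t$ lie in the middle half of $I_j$. On $[t,t+\ell^2]$, the source equals $2\ell\cos(x/\ell)$ and the discount factor is at least $e^{-15}$. Let $\tau$ be the exit time of $W^1$ from $(-\pi\ell/2,\pi\ell/2)$. The Feynman–Kac formula gives
$$\Delta(t,0)\ge2\ell e^{-15}\int_0^{\ell^2}\mathbb E\big[\cos(W^1_r/\ell);\,r<\tau\big]\,dr=2\ell e^{-15}\int_0^{\ell^2}e^{-r/(2\ell^2)}\,dr\ge e^{-15}\ell^3 .$$

Thus $\hat v(t,\cdot)$ has variation at least $e^{-15}\ell^3$ on each period. The interval $[0,2\pi]$ contains $1/\ell$ periods, and the density of $W^1_t$ is bounded below on it for $t\in[\frac12,1]$. Consequently there is $c_0\in(0,1)$ such that
$$q\,\mathbb E|\hat z_t|\ge c_0\ell^2\qquad\text{on the middle half of }I_j .\tag{17}$$

**Step 4) Conclusion.** The middle half of $I_j$ is a union of cells. In each of them, consider the times with $c_0\ell^2/8\le s\le c_0\ell^2/4$. At these times $\rho_1=\rho_2=s$, so (17) gives
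$$\min\big\{\rho_1(t),\big(q\,\mathbb E|\hat z_t|-\rho_2(t)\big)^+\big\}\ge c_0\ell^2/8 .$$
These times have total measure $c_0|I_j|/16$. By (16) and Proposition 9,
$$\mathcal E(\varepsilon)\ge c\,j^{-2}\ell_j^2-C\varepsilon\qquad\text{whenever }\ell_j^3\le\varepsilon\le\varepsilon_0 .$$

For (a), take $j=1$ and choose $N$ with $\ell_1^3\le\varepsilon<8\ell_1^3$. For (b), take $N=6$ and choose $j$ with $\ell_j^3\le\varepsilon<8\ell_j^3$, so that $j\le|\log\varepsilon|$. In both cases the term $C\varepsilon$ is absorbed once $\varepsilon_0$ is small enough. ∎

## 3. BSVIs with a random clock or a two-dimensional state

The proof of Theorem 3 used a deterministic clock in Lemma 7, and it used $k=1$ in Propositions 5 and 6. We show that neither hypothesis can be removed: without either one, the exponent in (4) is the best possible.

**Theorem 10.** Let $k,T,d,X,\varphi,\psi$ be as in Theorem 4, and let
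$$F(x,\Pi)=-\tfrac12\eta''(x_2)+\min\Big\{1,\int|z_1|\,d\Pi\Big\},\qquad G(x)=-\chi(x_2),\qquad g(x)=\eta(x_2).$$
There are $c,\varepsilon_0>0$ and a family of adapted $2$-Lipschitz clocks such that:

(a) for each $\varepsilon\le\varepsilon_0$, some clock in the family gives $\mathcal E(\varepsilon)\ge c\,\varepsilon^{1/2}$;

(b) one fixed clock gives $\mathcal E(\varepsilon)\ge c\,\varepsilon^{1/2}|\log\varepsilon|^{-2}$ for all $\varepsilon\le\varepsilon_0$.

**Proof.** Keep $I_j$ and $\ell_j$ from Section 2.3.2. Put $a_t=1+\cos(W^1_t/\ell_j)$ on $I_j$, and $a_t=1$ elsewhere. With $f=0$, the solution of (10) is $y=z=0$. The data of the theorem are then (13) with $v=0$, $\rho_1=1$ and $\rho_2=0$.

Fix $j$, write $\ell=\ell_j$, and suppose that $r=\varepsilon/\ell^2\in[1,4]$. Let $h_r$ be the unique $2\pi$-periodic solution of
$$-\tfrac r2h''+(2+\cos x)\,h=1+\cos x .$$
Evaluating the equation at the extrema of $h_r$ shows that $0\le h_r\le1$. No constant solves the equation, and $h_r$ depends continuously on $r$ in $C^1$. Hence $\int_0^{2\pi}|h_r'|\,dx\ge c>0$ uniformly in $r\in[1,4]$.

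By Itô's formula,
$$\hat y_t=-\varepsilon h_r(W^1_t/\ell),\qquad\hat z_t=-r\ell\,h_r'(W^1_t/\ell)$$
solve (11) on $I_j$. Both $|\hat y|$ and $|y^\varepsilon|$ are at most $\varepsilon$, so (16) holds again. By periodicity and the lower bound on the density of $W^1_t$, we have $\mathbb E|\hat z_t|\ge c\ell$ on $I_j$. Proposition 9 now gives
$$\mathcal E(\varepsilon)\ge c\,j^{-2}\ell_j-C\varepsilon\qquad\text{whenever }\ell_j^2\le\varepsilon\le4\ell_j^2\text{ and }\varepsilon\le\varepsilon_0 .$$
For (a), take $j=1$ and choose $N$ accordingly. For (b), take $N=6$ and choose $j$ accordingly. ∎

In two dimensions, no clock or law dependence is needed. The curvature of the boundary supplies the oscillations.

**Theorem 11.** Let $k=2$, $d=1$, $T=1$, $X=W$, $A=0$ and $G=0$. There are a compact convex set $D\subset\mathbb R^2$ with $C^2$ boundary of positive curvature, and periodic functions $F(x)$ of class $C^1$ and $g(x)$ of class $C^2$, with the following property. If $\varphi=\psi$ is the convex indicator of $D$, then Assumptions I–V hold and, for some $c>0$ and all small $\varepsilon$,
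$$\|Z^\varepsilon-Z\|_{\mathcal H}\ge c\,\varepsilon^{1/2}|\log\varepsilon|^{-4}.$$

**Proof. Step 1) The data.** Identify $\mathbb R^2$ with $\mathbb C$, and put
$$\kappa(x)=1+\frac14\sum_{j\ge1}\frac{\cos(2^jx)}{j^2},\qquad\nu(x)=\exp\Big(i\int_0^x\kappa\Big),\qquad\gamma(x)=-\frac i2\int_x^{x+\pi}\nu .$$
Then $\frac12\le\kappa\le\frac32$ and $\nu(x+\pi)=-\nu(x)$. It follows that
$$\gamma'=i\nu,\qquad\gamma''=-\kappa\nu,\qquad\gamma(x+\pi)=-\gamma(x).$$
So $\gamma$ is a closed $C^2$ curve with curvature $\kappa$ and total turning $2\pi$. It bounds a convex set $D$, symmetric about $0$, with outer normal $\nu$.

Take $F=\nu$ and $g=\gamma$. By Itô's formula, the solution of (1) is
$$Y=\gamma(W),\qquad Z=\gamma'(W),\qquad U=\big(1-\tfrac12\kappa(W)\big)\nu(W).$$

**Step 2) Estimates for the penalty.** Write $Y^\varepsilon_t=u(t,W_t)$, $\ p=\nabla\varphi_\varepsilon(u)$ and $e=u-\gamma$. On the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$,
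$$\partial_tu+\tfrac12\partial_x^2u+\nu=p,\qquad u(1,\cdot)=\gamma .$$
Let $\Delta_hu=u(\cdot,\cdot+h)-u$, and use the same notation for other functions. By (3), with norms in $L^2(\mathbb T)$,
$$\frac12\frac d{dt}\|\Delta_hu\|^2\ge\varepsilon\|\Delta_hp\|^2-\|\Delta_h\nu\|\,\|\Delta_hu\| .$$
Since $\nu$ and $\gamma$ are Lipschitz, Gronwall's lemma gives $\varepsilon\int_0^1\|\Delta_hp\|^2dt\le Ch^2$.

Let $\iint$ denote integration over $[\frac12,1]\times\mathbb T$. The density of $W_t$ modulo $2\pi$ is bounded below there, so (4) gives $\|e(t,\cdot)\|\le C\sqrt\varepsilon$ for $t\ge\frac12$. Also $|p|\le|e|/\varepsilon$, because $\nabla\varphi_\varepsilon(\gamma)=0$. Therefore
$$\iint|\Delta_hp|\le\frac{C|h|}{\sqrt\varepsilon},\qquad\iint|p|\le\frac C{\sqrt\varepsilon},\qquad\iint|\partial_xe|\le C\|Z^\varepsilon-Z\|_{\mathcal H}.\tag{18}$$

**Step 3) Testing at one frequency.** Put $\phi(x)=\cos(2^jx)\,\nu(x)$ and $h=2^{-j}\pi$. Then $|\phi'|\le C2^j$ and $|\phi+\phi(\cdot+h)|\le Ch$. By translation invariance and (18),
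$$2\Big|\iint\langle p,\phi\rangle\Big|=\Big|\iint\langle p,\phi+\phi(\cdot+h)\rangle+\iint\langle\Delta_hp,\phi(\cdot+h)\rangle\Big|\le\frac{C2^{-j}}{\sqrt\varepsilon}.$$

The error satisfies $\partial_te+\frac12\partial_x^2e=p-(1-\frac12\kappa)\nu$ and $e(1,\cdot)=0$. Testing this equation against $\phi$ gives
$$\frac{\pi}{16j^2}=-\int_{\mathbb T}\langle e(\tfrac12,\cdot),\phi\rangle-\frac12\iint\langle\partial_xe,\phi'\rangle-\iint\langle p,\phi\rangle .$$
Hence there is $C_1$ such that, for all $j\ge1$,
$$j^{-2}\le C_1\Big(\sqrt\varepsilon+2^j\|Z^\varepsilon-Z\|_{\mathcal H}+\frac{2^{-j}}{\sqrt\varepsilon}\Big).$$

Let $j$ be the least positive integer with $2^j\sqrt\varepsilon\ge4C_1j^2$. For small $\varepsilon$, this $j$ is comparable to $|\log\varepsilon|$, and minimality gives $2^j\sqrt\varepsilon\le8C_1j^2$. The first and third terms on the right then each contribute at most $j^{-2}/4$. It follows that
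$$\|Z^\varepsilon-Z\|_{\mathcal H}\ge\frac{2^{-j}}{2C_1j^2}\ge\frac{\sqrt\varepsilon}{16C_1^2j^4},$$
which proves the theorem. ∎

## References

[1] H. Brezis and W. A. Strauss. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, 25:565–590, 1973.

[2] R. Buckdahn, B. Djehiche, J. Li and S. Peng. Mean-field backward stochastic differential equations: a limit approach. *Ann. Probab.*, 37:1524–1565, 2009.

[3] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. *Ann. Probab.*, 25:702–737, 1997.

[4] N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. *Math. Finance*, 7:1–71, 1997.

[5] E. Gobet and W. Wang. Improved convergence rate for reflected BSDEs by penalization method. HAL preprint, 2023.

[6] S. D. Howison, C. Reisinger and J. H. Witte. The effect of nonsmooth payoffs on the penalty approximation of American options. *SIAM J. Financial Math.*, 4:539–574, 2013.

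[7] G. Jia, P. Luo and M. Zhu. A note on convergence rate for reflected BSDEs with quadratic generators by penalization method. arXiv:2605.25719, 2026.

[8] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

[9] W. Lee and H. Park. Two-grid penalty approximation scheme for doubly reflected BSDEs. arXiv:2603.09757, 2026.

[10] Q. Liu and Y. Chen. Well-posedness of McKean-Vlasov generalized multivalued BSDEs. arXiv:2510.10026, 2025.

[11] L. Maticiuc and A. Răşcanu. A stochastic approach to a multivalued Dirichlet–Neumann problem. *Stochastic Process. Appl.*, 120:777–800, 2010.

[12] E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. *Systems Control Lett.*, 14:55–61, 1990.

[13] E. Pardoux and S. Peng. Backward stochastic differential equations and quasilinear parabolic partial differential equations. *Lecture Notes in Control and Inform. Sci.*, 176:200–217, 1992.

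[14] E. Pardoux and A. Răşcanu. Backward stochastic differential equations with subdifferential operator and related variational inequalities. *Stochastic Process. Appl.*, 76:191–215, 1998.

[15] R. Qian. Multi-dimensional reflected McKean-Vlasov BSDEs with the obstacle depending on both the first unknown and its distribution. arXiv:2309.10427, 2023.
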